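\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate,parskip}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\norm}[1]{\|#1\|_{\infty}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\al}{\boldsymbol{\alpha}}

\title{The Price of a Mixing-Time-Independent Step-Size Schedule for the Final Iterate of Asynchronous Q-learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

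\begin{document}
\maketitle

\begin{abstract}
Lim and Lee bounded the expected final-iterate error of asynchronous Q-learning by $\mathcal{O}(\sqrt{\tmix\log k/k})$ for $k\gtrsim \tmix\log k$, using a step-size that does not depend on the mixing time $\tmix$. We determine how far this bound can be improved by deterministic step-size sequences. Fix a discount factor $\gamma\ge 1/2$ and a lower bound $d\le1/4$ on the stationary state-action probabilities, and let constants depend on them. Then either of the factors $\tmix$ and $\log k$ can be deleted, but no sequence independent of $\tmix$ deletes both, whereas a sequence that uses $\tmix$ does. More generally, suppose that a bound free of $\tmix$ is required whenever $k\ge R_k(\tmix/d)\log k$, where $R_k\le\sqrt{k}$ is sufficiently large and grows regularly. Then the optimal rate, in the limit-superior sense, is
\[
\frac{1}{(1-\gamma)^2}\sqrt{\frac{\log k}{d\,k\log R_k}},
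\]
up to universal constants and a factor $\sqrt{\log(1/((1-\gamma)d))}$. The lower bound uses two-state examples and allows non-monotone step-sizes. The upper bound rests on a contraction estimate for the sampled switching system, proved with a potential built from the visit counts of the trajectory.
\end{abstract}

\section{Introduction}

Several of the best-known successes of reinforcement learning, such as~\cite{mnih}, rely on descendants of Q-learning~\cite{watkins}. The tabular algorithm converges under weak conditions~\cite{tsitsiklis}, and a large literature now quantifies its error after finitely many steps. When the data come from a single trajectory, these bounds involve the mixing time $\tmix$ of the trajectory, and often so do the step-sizes.

Our starting point is the control-theoretic analysis of Lim and Lee~\cite{limlee}, whose diminishing step-size $\alpha_k=\theta/(k+\xi)$ is chosen without knowledge of $\tmix$. Let $H=1/(1-\gamma)$ be the effective horizon, and let $d$ be a lower bound on the stationary state-action probabilities. Their mixing parameter $\tau^{\mathrm{mix}}(\alpha_k)$ is $\mathcal{O}(\tmix\log k)$, so their Theorem~7.3 takes the form
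\begin{equation}\label{eq:source}
\E\norm{Q_k-Q^*}\le \mathrm{poly}(H,1/d)\sqrt{\frac{\tmix\log k}{k}}\qquad\text{for } k\gtrsim\tmix\log k .
\end{equation}
This bound raises three questions.
\begin{enumerate}
\item The rate $\sqrt{\log k/k}$ is described in~\cite{limlee} as the sharpest one for Markovian observations. In what sense is the logarithm necessary?
\item Must $\tmix$ appear in the error bound as well as in the burn-in?
\item Remark~7.1 of~\cite{limlee} suggests that ignoring $\tmix$ may make the sample complexity far worse, and closing this gap is left open there. What is the actual cost?
\end{enumerate}

We answer these questions for the expected error of the final iterate. Throughout, $\gamma\ge1/2$ and $d\le1/4$, and a \emph{schedule} is a deterministic sequence of nonnegative step-sizes shared by all state-action pairs. Let $\Lambda=\log(H/d)$.

\paragraph{Contributions}
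\begin{enumerate}[1)]
\item Either factor in~\eqref{eq:source} can be deleted (Theorem~\ref{thm:three}). A schedule of order $H/(dk)$ has error $\mathcal{O}(H^2\sqrt{\Lambda\tmix/(dk)})$. A schedule of order $H\log k/(dk)$ has error $\mathcal{O}(H^2\sqrt{\Lambda\log k/(dk)})$ once $k\ge C(H,d)\,\tmix\log k$. The second schedule uses neither $\tmix$ nor the number of iterations, and it reaches expected error $\epsilon$ after
\begin{equation}\label{eq:sc}
\tilde{\mathcal{O}}\left(\frac{H^4}{d\epsilon^2}+\min\left\{\frac{H\tmix}{d},\ \frac{\tmix}{d}+\frac{H^2}{d^3}\right\}\right)
\end{equation}
samples. A schedule that uses $\tmix$ deletes both factors, with the same burn-in.

\item No schedule independent of $\tmix$ deletes both factors (Corollary~\ref{cor:notboth}). For every $q<1/2$, a bound $\tmix^{\,q}\cdot o(\sqrt{\log k/k})$ with burn-in $\mathcal{O}(\tmix\log k)$ is impossible. The reason is that a schedule whose error on slowly mixing chains is polynomially small after such a burn-in has error at least of order $H^2\sqrt{\log k/(dk)}$, infinitely often, on one fixed two-state problem.

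\item We find the trade-off between burn-in and rate (Theorem~\ref{thm:tradeoff}). Lengthen the burn-in to $R_k(\tmix/d)\log k$, where $C\Lambda^2\le R_k\le\sqrt k$ and both $R_k$ and $\log k/\log R_k$ are nondecreasing. Then the factor $\log k$ becomes $\log k/\log R_k$, and nothing smaller is possible. The two bounds differ by $\mathcal{O}(\sqrt\Lambda)$, which depends on neither $k$ nor $\tmix$.
\end{enumerate}

\paragraph{Related Works}
\begin{enumerate}
\item Diminishing step-sizes: Step-sizes of order $1/k$ forget the initial error only at a polynomial rate~\cite{szepesvari,evendar}. Finite-time bounds under Markovian observations were obtained in~\cite{qu,chen}, with conditions on the step-size that involve the mixing time. A data-dependent rule is studied in~\cite{li22}.

\item Sharp sample complexity: Li et al.~\cite{li24} identified the dependence $H^4$ for Q-learning. The closest upper bound to ours is that of Peng~\cite{pengQ}, who obtained an additive hitting-time term for a constant step-size and zero initialization. Section~\ref{sec:noise} adapts the deterministic envelopes and the quadratic variance certificate of that paper, the latter being a form of the total variance bound of~\cite{azar}. Decreasing step-sizes are treated in~\cite{pengTD} for policy evaluation, where there is no switching.

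\item Lower bounds: Our two examples use known mechanisms. One is a state that stays unvisited for a long time, as in~\cite[Proposition~6.1]{pengQ}. The other is overestimation between tied actions, as in~\cite{li24}; see also~\cite{zhangxie}. What is new is that the two mechanisms place incompatible demands on a single schedule. For stochastic gradient descent, a different gap between known and unknown numbers of iterations appears in~\cite{ge}.

\item Control system approach: Switching models and comparison systems for Q-learning were developed in~\cite{leehuhe,limlee,lee26}, and a related sandwich argument appears in~\cite{wainwright}.
\end{enumerate}

The remaining sections proceed in this order.
\begin{enumerate}
\item Section~\ref{sec:prelim} fixes the setting, and Section~\ref{sec:control} introduces two comparison systems.
\item Sections~\ref{sec:noise} and~\ref{sec:switch} analyze these systems.
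\item Section~\ref{sec:original} derives the upper bounds for Q-learning.
\item Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:conclusion} concludes.
\end{enumerate}

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}
Inequalities and absolute values of vectors are taken entrywise, and $\one\{\cdot\}$ is an indicator. The letters $c$ and $C$ denote positive universal constants that may change between occurrences, while $c_1,c_2,C_0$ are fixed universal constants. Logarithms are natural, and $\tilde{\mathcal{O}}$ hides logarithmic factors.

\subsection{Markov decision process}
We consider a Markov decision process (MDP) with finite state space $\mathcal{S}$, finite action space $\mathcal{A}$, transition probabilities $P(s'|s,a)$, rewards $r(s,a,s')$ and discount factor $\gamma$. State-action pairs are written $x=(s,a)$, and $n:=|\mathcal{S}||\mathcal{A}|$. For a function $g$ on $\mathcal{S}$, let $Pg(x):=\sum_{s'}P(s'|x)g(s')$. The optimal Q-function is the solution of
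\[
Q^*(x)=\sum_{s'}P(s'|x)\bigl(r(x,s')+\gamma V^*(s')\bigr),\qquad V^*(s)=\max_aQ^*(s,a).
\]
A behavior policy $\beta$ generates a trajectory through $a_k\sim\beta(\cdot|s_k)$ and $s_{k+1}\sim P(\cdot|x_k)$, where $x_k=(s_k,a_k)$. We write $\F_k$ for the $\sigma$-field generated by $s_0,a_0,\dots,a_{k-1},s_k$, and $P^\beta$ for the transition matrix of $(s_k)$.

The chain $(x_k)$ is always taken to be irreducible and aperiodic. Its stationary distribution is $\mu(s,a)=p(s)\beta(a|s)$, where $p$ is stationary for $P^\beta$. The mixing time $\tmix$ is the least $t\ge1$ such that the law of $x_t$ is within total variation distance $1/4$ of $\mu$ for every $x_0$.

\subsection{Q-learning and its worst-case error}
Given a schedule $\al=(\alpha_k)_{k\ge0}$, Q-learning changes only the entry $x_k$ at time $k$:
\begin{equation}\label{eq:q}
Q_{k+1}(x_k)=(1-\alpha_k)Q_k(x_k)+\alpha_k\Bigl(r(x_k,s_{k+1})+\gamma\max_aQ_k(s_{k+1},a)\Bigr).
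\end{equation}
We fix $H\ge2$ and $0<d\le1/4$ for the whole paper. The integer $\tau\ge1$ will vary.

\begin{assumption}\label{ass}
We have $\gamma=1-1/H$, $|r|\le1$, $\norm{Q_0}\le1$, $\min_x\mu(x)\ge d$ and $\tmix\le\tau$. The law of $s_0$ is arbitrary.
\end{assumption}

Let $e_k:=Q_k-Q^*$. The quantity of interest is
\[
\err_k(\al,\tau):=\sup\E\norm{e_k},
\]
where the supremum is over all instances satisfying Assumption~\ref{ass}. Note that $n\le1/d$. If all step-sizes lie in $[0,1]$, then induction gives $\norm{Q_k}\le H$, and hence $\norm{e_k}\le2H$. We also use the abbreviations
\begin{equation}\label{eq:h}
\Lambda:=\log\frac Hd\ge2,\qquad h:=\min\left\{\frac{H\tau}{d},\ \frac\tau d+\frac{H^2}{d^3}\right\}\ge\frac{\max\{H,\tau\}}{d}.
\end{equation}
The mixing time enters the upper bounds only through the next lemma.

\begin{lemma}\label{lem:visits}
Under Assumption~\ref{ass}, fix a pair $x$ and integers $t\ge0$ and $T\ge40\tau/d$. Conditionally on $\F_t$, with probability at least $1-\exp(-dT/(128\tau))$, the pair $x$ is visited at least $\mu(x)T/32$ times during $[t,t+T)$.
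\end{lemma}
See Appendix~\ref{app:visits} for the proof.

\subsection{Martingale inequalities}
Besides Doob's maximal inequality, we need two classical results.

\begin{lemma}\label{lem:mart}
Let $M_t=\sum_{j<t}X_j$, $0\le t\le T$, be a real martingale.
\begin{enumerate}[1)]
\item (Freedman~\cite{freedman}) If $|X_j|\le b$ and the conditional variances of the $X_j$ sum to at most $v$, then $\Pp(\max_t|M_t|>\sqrt{2vu}+\frac23bu)\le2e^{-u}$ for all $u>0$.
\item (Burkholder~\cite{burkholder}) For all $y>0$, we have $y\,\Pp(\sum_jX_j^2\ge y^2)\le3\,\E|M_T|$.
\end{enumerate}
\end{lemma}

We will also use summation by parts: for real $X_j$ and $0\le w_0\le\dots\le w_{t-1}\le w$,
\begin{equation}\label{eq:abel}
\Bigl|\sum_{j<t}w_jX_j\Bigr|\le2w\max_{i\le t}\Bigl|\sum_{j<i}X_j\Bigr|.
\end{equation}

\section{Control system approach}\label{sec:control}

The comparison systems of~\cite{limlee} average the visit indicators over $\mu$, and the mixing time then enters through the averaging error. We keep the sampled indicators in the system matrices instead, and restart the comparison at regular intervals. Let $c_1>0$ be a sufficiently small universal constant.

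\begin{definition}[Epoch]\label{def:epoch}
Let $0<\alpha\le c_1H/(d\Lambda h)$. An epoch with base step-size $\alpha$ is an interval of $T=\lceil256H/(d\alpha)\rceil$ iterations on which $\alpha\le\alpha_j\le2\alpha$.
\end{definition}

By~\eqref{eq:h}, every epoch satisfies
\begin{equation}\label{eq:epoch}
2\alpha\le1,\qquad \frac{256H}{d}\le\alpha T\le\frac{257H}{d},\qquad T\ge\frac{256\Lambda h}{c_1}.
\end{equation}
Until the end of Section~\ref{sec:switch}, Assumption~\ref{ass} is in force and we work inside one epoch. We relabel its iterations as $0,\dots,T-1$ and condition on the history at its start.

The \emph{noise system} $\tilde Q_j$ is the recursion~\eqref{eq:q}, run on the same samples from $\tilde Q_0=Q^*$. We write $\tilde e_j:=\tilde Q_j-Q^*$. The \emph{switching system} starts from $z_0\equiv1$ and changes only the entry $x_j$ at time $j$:
\[
z_{j+1}(x_j)=(1-\alpha_j)z_j(x_j)+\alpha_j\gamma\max_az_j(s_{j+1},a).
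\]
Its state is nonnegative, and $\norm{z_j}$ is nonincreasing.

\begin{lemma}\label{lem:compare}
For $0\le t\le T$, we have $|e_t-\tilde e_t|\le\norm{e_0}\,z_t$.
\end{lemma}
\begin{proof}
The claim holds at $t=0$. The induction step follows by subtracting the two copies of~\eqref{eq:q} and using $|\max_aQ(s,a)-\max_a\tilde Q(s,a)|\le\max_a|Q(s,a)-\tilde Q(s,a)|$.
\end{proof}

To solve the two systems, fix $x$, write $I_j:=\one\{x_j=x\}$, and define
\[
\phi_{j,t}:=\prod_{l=j+1}^{t-1}(1-\alpha_lI_l),\qquad\omega_{j,t}:=\alpha_jI_j\phi_{j,t}.
\]
These weights satisfy $\sum_{i<j<t}\omega_{j,t}=1-\phi_{i,t}$ for $-1\le i<t$. Let
\[
\zeta_j:=r(x_j,s_{j+1})+\gamma V^*(s_{j+1})-Q^*(x_j),\qquad\tilde v_j(s):=\max_a\tilde Q_j(s,a)-V^*(s).
\]
Unrolling the recursions gives
\begin{align}
\tilde e_t(x)&=\sum_{j<t}\omega_{j,t}\bigl(\zeta_j+\gamma\tilde v_j(s_{j+1})\bigr),\label{eq:unroll-e}\\
z_t(x)&=\phi_{-1,t}+\gamma\sum_{j<t}\omega_{j,t}\max_az_j(s_{j+1},a).\label{eq:unroll-z}
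\end{align}
The weight $\omega_{j,t}$ depends on visits after time $j$, so sums against it are not martingales. The next lemma controls them. Its failure probability involves $\alpha T$ and not $T$, which keeps a spurious $\log k$ out of the final bounds.

\begin{lemma}\label{lem:filter}
Fix $x$. Let $X_j$ be $\F_{j+1}$-measurable, and suppose that on $\{x_j=x\}$ we have $\E[X_j|\F_j,a_j]=0$, $\E[X_j^2|\F_j,a_j]\le v$ and $|X_j|\le b$. For every $u>0$, with probability at least $1-2(1+2\alpha T)e^{-u}$,
\[
\max_{t\le T}\Bigl|\sum_{j<t}\omega_{j,t}X_j\Bigr|\le16\sqrt{2\alpha vu}+16\alpha bu.
\]
\end{lemma}
See Appendix~\ref{app:filter} for the proof.

\section{Analysis of noise system}\label{sec:noise}

\subsection{Construction of envelope}
Following the idea of~\cite{pengQ}, we trap $\tilde e_t$ inside a deterministic envelope that reflects the variances. Let $\sigma^2(x)$ be the variance of $\zeta_j$ given $x_j=x$, and define
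\[
\psi(x):=5H^2-(H-Q^*(x))^2,\qquad\bar\psi(s):=\max_a\psi(s,a)=5H^2-(H-V^*(s))^2.
\]

\begin{lemma}\label{lem:psi}
We have $H^2\le\psi\le5H^2$ and $\psi\ge\gamma P\bar\psi+\sigma^2+H$.
\end{lemma}
\begin{proof}
The first claim follows from $|Q^*|\le H$. For the second, let $s'\sim P(\cdot|x)$ and
\[
Z:=H-r(x,s')-\gamma V^*(s')=(1-\gamma)H(1-r(x,s'))+\gamma(H-V^*(s')).
\]
This variable has mean $H-Q^*(x)$ and variance $\sigma^2(x)$. By convexity, $Z^2\le4H+\gamma(H-V^*(s'))^2$. Taking expectations gives
\[
\sigma^2(x)+5H^2-\psi(x)\le4H+\gamma\bigl(5H^2-P\bar\psi(x)\bigr),
\]
and the claim follows because $5H^2(1-\gamma)=5H$.
\end{proof}

\subsection{Bound on noise system}

\begin{proposition}\label{prop:noise}
In every epoch, $\E\norm{\tilde e_T}\le CH^{3/2}\sqrt{\Lambda\alpha}$.
\end{proposition}
\begin{proof}
Fix $u>0$ and put $y:=200\sqrt{2\alpha u/H}$. We claim that
\begin{equation}\label{eq:tail}
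\Pp\bigl(\norm{\tilde e_T}>5H^2y\bigr)\le4n(1+2\alpha T)e^{-u}.
\end{equation}
Since $\norm{\tilde e_T}\le2H$, we may assume $y\le1/H$. Define
\[
X_j^\pm:=\pm\zeta_j+\gamma y\bigl(\bar\psi(s_{j+1})-P\bar\psi(x_j)\bigr).
\]
These variables are conditionally centered, and $|X_j^\pm|\le6H$. Given $x_j=x$, the standard deviation of $\gamma V^*(s_{j+1})$ is at most $\sigma(x)+1$. Moreover, $\bar\psi$ is a $4H$-Lipschitz function of $V^*$. Hence $X_j^\pm$ has standard deviation at most $5\sigma(x)+4$, and variance at most $50(\sigma^2(x)+H)$.

Apply Lemma~\ref{lem:filter} to each $x$ and each sign. Outside an event with the probability in~\eqref{eq:tail}, for all $x$ and $t\le T$,
\begin{align*}
\sum_{j<t}\omega_{j,t}X_j^\pm&\le114\sqrt{2\alpha u(\sigma^2(x)+H)}+96\alpha Hu\\
&\le(\sigma^2(x)+H)\bigl(114\sqrt{2\alpha u/H}+96\alpha u\bigr)\le y(\sigma^2(x)+H),
\end{align*}
where the last inequality uses $2\alpha u=Hy^2/200^2\le y/200^2$.

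When these bounds hold, we show by induction that $|\tilde e_t|\le y\psi$. This is true at $t=0$. If it is true for all $j<t$, then $|\tilde v_j|\le y\bar\psi$ for these $j$, and
\[
\pm\tilde e_t(x)\le\gamma yP\bar\psi(x)\sum_{j<t}\omega_{j,t}+\sum_{j<t}\omega_{j,t}X_j^\pm\le y\bigl(\gamma P\bar\psi(x)+\sigma^2(x)+H\bigr)\le y\psi(x).
\]
Here the first inequality comes from~\eqref{eq:unroll-e}, and the last from Lemma~\ref{lem:psi}. This proves~\eqref{eq:tail}. Finally, $\log(4n(1+2\alpha T))\le C\Lambda$ by~\eqref{eq:epoch}, so integrating the tail bound gives the result.
\end{proof}

\section{Analysis of switching system}\label{sec:switch}

We now show that $\norm{z}$ shrinks by a constant factor in one epoch. One way to see this is to wait for $H$ sweeps through all pairs, which costs about $H\tau/d$ steps. When $\tau$ is large, this is wasteful. A trajectory that visits a state also visits its likely successors during the same period, so the contraction takes place locally. We capture this with a potential built from the visit counts.

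\subsection{Construction of potential}
Let $N_t(s):=\sum_{j<t}\one\{s_j=s\}$, and define
\[
\ell_t(s):=\frac{N_t(s)}{p(s)T},\qquad g_t(s):=\min\Bigl\{\ell_t(s),\frac1{32}\Bigr\},
\]
\[
\mathcal{D}_t:=\sum_{s,s'}p(s)P^\beta(s,s')\bigl(\ell_t(s)-\ell_t(s')\bigr)^2.
\]
The next lemma says that $\ell_t$ varies little along transitions, however slowly the chain mixes.

\begin{lemma}\label{lem:dirichlet}
With probability at least $7/8$, we have $\max_{t\le T}\mathcal{D}_t\le36/(d^2T)$.
\end{lemma}
\begin{proof}
Let $N_t(s,s')$ count the transitions from $s$ to $s'$ at times $j<t$, and put
\[
M_t(s,s'):=N_t(s,s')-N_t(s)P^\beta(s,s'),\qquad\chi_t:=\sum_{s,s':\,P^\beta(s,s')>0}\frac{M_t(s,s')^2}{p(s)P^\beta(s,s')}.
\]
Each $M_t(s,s')$ is a martingale with $\E M_T(s,s')^2\le P^\beta(s,s')\,\E N_T(s)$. Thus $\chi_t$ is a nonnegative submartingale with $\E\chi_T\le|\mathcal{S}|T/d\le T/d^2$. By Doob's inequality, $\max_t\chi_t\le8T/d^2$ with probability at least $7/8$. Next,
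\begin{align*}
\mathcal{D}_t&=\frac2T\sum_{s,s'}N_t(s)P^\beta(s,s')\bigl(\ell_t(s)-\ell_t(s')\bigr)\\
&=\frac2T\Bigl(\ell_t(s_0)-\ell_t(s_t)-\sum_{s,s'}M_t(s,s')\bigl(\ell_t(s)-\ell_t(s')\bigr)\Bigr)\\
&\le\frac2{dT}+\frac2T\sqrt{\chi_t\mathcal{D}_t}\ \le\ \frac2{dT}+\frac{2\chi_t}{T^2}+\frac{\mathcal{D}_t}2 .
\end{align*}
The first equality uses the stationarity of $p$. The second holds because the sum weighted by $N_t(s,s')$ telescopes along the trajectory. The first inequality uses $0\le\ell_t\le1/d$ and the Cauchy--Schwarz inequality. Therefore $\mathcal{D}_t\le4/(dT)+4\chi_t/T^2$, and the lemma follows.
\end{proof}

\begin{lemma}\label{lem:potential}
Suppose that $h=\tau/d+H^2/d^3$, and let $\delta:=1/(256H)$. With probability at least $5/8$, for all $x=(s,a)$ and all $t\le T$,
\[
\sum_{j<t}\omega_{j,t}\,g_j(s_{j+1})\ge g_t(s)-4\delta.
\]
\end{lemma}
\begin{proof}
Since $h\ge H^2/d^3$ and $c_1$ is small, Definition~\ref{def:epoch} and~\eqref{eq:epoch} give
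\begin{equation}\label{eq:long}
T\ge\frac{36}{d^3\delta^2},\qquad\alpha\le\frac{c_1}{\Lambda H}.
\end{equation}
We write $g_t(s)-\sum_{j<t}\omega_{j,t}g_j(s_{j+1})=J_1+J_2+J_3$, where
\begin{align*}
J_1&:=g_t(s)-\sum_{j<t}\omega_{j,t}g_j(s),\\
J_2&:=\sum_{j<t}\omega_{j,t}\bigl(g_j(s)-Pg_j(x)\bigr),\\
J_3&:=\sum_{j<t}\omega_{j,t}\bigl(Pg_j(x)-g_j(s_{j+1})\bigr).
\end{align*}

First, consider the martingales $B_t(x):=\sum_{i<t}(\beta(a|s)\one\{s_i=s\}-I_i)$. They satisfy $\sum_x\E B_T(x)^2\le T$. By Doob's inequality, $|B_t(x)|\le\sqrt{8T}$ for all $x$ and $t\le T$ with probability at least $7/8$. On this event,
\begin{align*}
J_1&=\sum_{i<t}\phi_{i,t}\bigl(g_{i+1}(s)-g_i(s)\bigr)\le\frac1{\mu(x)T}\sum_{i<t}\phi_{i,t}\,\beta(a|s)\one\{s_i=s\}\\
&\le\frac1{dT}\Bigl(\frac1\alpha+2\sqrt{8T}\Bigr)\le2\delta.
\end{align*}
The equality uses $g_0=0$ and $\sum_{i<j<t}\omega_{j,t}=1-\phi_{i,t}$. The second inequality uses $\alpha\sum_i\phi_{i,t}I_i\le1$ and~\eqref{eq:abel}. The last one follows from~\eqref{eq:epoch} and~\eqref{eq:long}.

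Second, by Lemma~\ref{lem:dirichlet} and~\eqref{eq:long}, with probability at least $7/8$ we have $\mathcal{D}_j\le d\delta^2$ for all $j\le T$. Note that $p(s)P^\beta(s,s')\ge dP(s'|x)$, and that truncation does not increase differences. Hence $\mathcal{D}_j\le d\delta^2$ implies
\begin{equation}\label{eq:grad}
\sum_{s'}P(s'|x)\bigl(g_j(s)-g_j(s')\bigr)^2\le\delta^2.
\end{equation}
In particular, $J_2\le\delta$ on this event.

Third, apply Lemma~\ref{lem:filter} to $X_j:=(Pg_j(x)-g_j(s_{j+1}))\one\{\mathcal{D}_j\le d\delta^2\}$. Both $g_j$ and $\mathcal{D}_j$ are $\F_j$-measurable, so by~\eqref{eq:grad} we may take $v=\delta^2$ and $b=1$. Choose $u=\log(16n(1+2\alpha T))\le C\Lambda$. With probability at least $7/8$, for all $x$ and $t\le T$,
\[
\sum_{j<t}\omega_{j,t}X_j\le16\delta\sqrt{2\alpha u}+16\alpha u\le\delta,
\]
where the last inequality holds for small $c_1$ by~\eqref{eq:long}. On the second event, the left side equals $J_3$. Intersecting the three events finishes the proof.
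\end{proof}

\subsection{Proof of contraction}

\begin{proposition}\label{prop:contract}
In every epoch, $\E\norm{z_T}\le\kappa:=127/128$.
\end{proposition}
\begin{proof}
Since $\norm{z_T}\le1$, it is enough to show that $\norm{z_T}\le63/64$ with probability at least $1/2$.

Suppose first that $h=H\tau/d$. The epoch contains $\lceil H\rceil$ disjoint intervals of length $T':=\lfloor T/\lceil H\rceil\rfloor\ge T/(2H)\ge128\Lambda\tau/(c_1d)$. By Lemma~\ref{lem:visits}, outside an event of probability at most $2Hne^{-\Lambda/c_1}\le1/2$, each pair receives total step-size at least $\alpha dT'/32\ge1$ in each interval. Applying~\eqref{eq:unroll-z} from the start of such an interval shows that it multiplies $\norm{z}$ by at most $\gamma+(1-\gamma)e^{-1}\le1-1/(2H)$. Thus $\norm{z_T}\le e^{-1/2}$.

Suppose now that $h=\tau/d+H^2/d^3$. On the event of Lemma~\ref{lem:potential}, we claim that
\begin{equation}\label{eq:super}
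z_t(s,a)\le\tfrac{65}{64}-g_t(s)\qquad\text{for all }(s,a)\text{ and }t\le T.
\end{equation}
This holds at $t=0$. Assume that it holds for all $j<t$. Since $4\delta=1/(64H)$ and $g_j\le1/32$, we have
\[
1\le\tfrac{65}{64}-4\delta,\qquad\gamma\bigl(\tfrac{65}{64}-g_j\bigr)\le\tfrac{65}{64}-4\delta-g_j.
\]
Substituting these bounds into~\eqref{eq:unroll-z}, whose weights sum to one, yields
\[
z_t(s,a)\le\tfrac{65}{64}-4\delta-\sum_{j<t}\omega_{j,t}g_j(s_{j+1})\le\tfrac{65}{64}-g_t(s).
\]
This proves~\eqref{eq:super}. By Lemma~\ref{lem:visits} and~\eqref{eq:epoch}, we have $g_T\equiv1/32$ with probability at least $7/8$. Both events hold with probability at least $1/2$, and then $\norm{z_T}\le63/64$.
\end{proof}

\section{Original system}\label{sec:original}

We return to the original time index and chain the epochs together.

\begin{theorem}\label{thm:upper}
There are universal constants $c_1,c_2,C>0$ with the following property. Let all step-sizes lie in $(0,1]$, and suppose that for some $t\ge0$,
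\begin{equation}\label{eq:cond}
\alpha_t\le\frac{c_1H}{d\Lambda h},\qquad0\le\frac1{\alpha_{j+1}}-\frac1{\alpha_j}\le\frac{c_1d}{H}\quad\text{for all }j\ge t.
\end{equation}
Then, for all $k\ge t$,
\[
\err_k(\al,\tau)\le CH^{3/2}\sqrt{\Lambda\alpha_k}+3H\exp\Bigl(-\frac{c_2d}{H}\sum_{j=t}^{k-1}\alpha_j\Bigr).
\]
\end{theorem}
\begin{proof}
Set $k_0:=k$ and $k_{i+1}:=k_i-\lceil256H/(d\alpha_{k_i})\rceil$, and let $m$ be the first index with $k_{m+1}<t$. We may assume $257c_1\le1/128$. For $i\le m$ and $\max\{t,k_{i+1}\}\le j\le k_i$, condition~\eqref{eq:cond} gives
\[
\frac1{\alpha_{k_i}}\ge\frac1{\alpha_j}\ge\frac{1-257c_1}{\alpha_{k_i}}\ge\frac{\kappa}{\alpha_{k_i}}.
\]
Therefore $\alpha_{k_i}\le\kappa^{-i}\alpha_k$, and for $i<m$ the interval $[k_{i+1},k_i)$ is an epoch with base step-size $\alpha_{k_i}$. Lemma~\ref{lem:compare} and Propositions~\ref{prop:noise} and~\ref{prop:contract}, applied conditionally on $\F_{k_{i+1}}$, give
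\[
\E\norm{e_{k_i}}\le\kappa\,\E\norm{e_{k_{i+1}}}+CH^{3/2}\sqrt{\Lambda\alpha_k}\,\kappa^{-i/2}.
\]
Iterating, and summing the series $\sum_i\kappa^{i/2}$, we get $\E\norm{e_k}\le CH^{3/2}\sqrt{\Lambda\alpha_k}+2H\kappa^m$.

Each of the $m+1$ intervals that cover $[t,k)$ carries total step-size at most $257H/(\kappa d)\le260H/d$. Since $2\kappa^m\le3e^{-(m+1)/128}$, the result holds with $c_2=1/(128\cdot260)$.
\end{proof}

From now on, let
\[
C_0:=\max\{1/c_1,\ 6/c_2\},\qquad\theta:=C_0H/d.
\]
The second condition in~\eqref{eq:cond} then holds whenever the increments of $1/\alpha_j$ lie in $[0,1/\theta]$. The last term in Theorem~\ref{thm:upper} is at most
\begin{equation}\label{eq:transient}
3H\exp\Bigl(-\frac6\theta\sum_{j=t}^{k-1}\alpha_j\Bigr).
\end{equation}

\begin{theorem}\label{thm:three}
The following bounds hold for all $\tau\ge1$ and $k\ge3$.
\begin{enumerate}[1)]
\item For $\alpha_j=\theta/(j+\theta)$,
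\[
\err_k(\al,\tau)\le CH^2\sqrt{\frac{\Lambda}{dk}}+CH\min\Bigl\{1,\frac{\Lambda h}{k}\Bigr\}\le CH^2\sqrt{\frac{\Lambda\tau}{dk}}.
\]
\item For $\alpha_j=\min\{1,\theta(\log j)/j\}$ when $j\ge3$, and $\alpha_j=1$ before,
\[
\err_k(\al,\tau)\le CH^2\sqrt{\frac{\Lambda\log k}{dk}}\qquad\text{whenever }k\ge C\Lambda h\log k.
\]
\item For $\alpha_j=\theta/(\xi+\max\{j-K,0\})$, with $\xi=\lceil C_0\Lambda h/c_1\rceil$ and $K=\lceil\xi\log\xi\rceil$,
\[
\err_k(\al,\tau)\le CH^2\sqrt{\frac{\Lambda}{dk}}\qquad\text{whenever }k\ge C\Lambda h\log k.
\]
\end{enumerate}
The first two schedules depend only on $H$ and $d$. The third also depends on $\tau$.
\end{theorem}
\begin{proof}
For item~1), take $t=\lceil C_0\Lambda h/c_1\rceil$. If $k<t$, use $\norm{e_k}\le2H$. Otherwise, $\sum_{j=t}^{k-1}\alpha_j\ge\theta\log\frac{k+\theta}{t+\theta}$, so~\eqref{eq:transient} is at most $3H(t+\theta)/(k+\theta)$. Since $\theta\le C_0h$, the first inequality follows. The second uses $\min\{1,y\}\le\sqrt y$ and $h\le H\tau/d$.

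For item~2), take $t=\lceil k/2\rceil$. The burn-in condition gives $t\ge3$ and $\theta(\log t)/t\le c_1H/(d\Lambda h)<1$. For $j\ge3$, the increments of $j/\log j$ lie in $[0,1]$, so~\eqref{eq:cond} holds. Moreover, $\sum_{j=t}^{k-1}\alpha_j\ge k\alpha_k/3=(\theta/3)\log k$, so~\eqref{eq:transient} is at most $3H/k^2$.

For item~3), take $t=0$. The burn-in condition gives $k\ge4\xi\log k$, hence $k\ge\xi$ and $k\ge2K$. Thus $\alpha_k\le2\theta/k$, and
\[
\sum_{j<k}\alpha_j\ge\theta\log\xi+\theta\log\frac{\xi+k-K}{\xi}\ge\theta\log\frac k2 .
\]
So~\eqref{eq:transient} is at most $6H/k$, which finishes the proof.
\end{proof}

Item~2) implies the sample complexity~\eqref{eq:sc}. The schedule in item~3) is first held constant and then decreased, a shape familiar from stochastic optimization~\cite{stich}.

\section{Lower bounds under Markovian noise}\label{sec:lower}

In this section, a schedule need not be monotone or bounded by one. We use two instances, both started from stationarity. The first requires a large sum of step-sizes late in the run. The second turns a large sum of step-sizes into a large error.

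\subsection{A slowly mixing instance}
For an integer $\tau\ge2H$, let $\mathcal{M}_{\mathrm{slow}}(\tau)$ have states $\{0,1\}$, one action, zero rewards and
\[
P(s'|s)=(1-\rho)\one\{s'=s\}+\rho\,p(s'),\qquad p=(1-d,\,d),\qquad\rho=2/\tau.
\]
Take $s_0\sim p$, $Q_0(0)=0$ and $Q_0(1)=1$. Then $Q^*=0$. Since $(1-\rho)^\tau\le e^{-2}<1/4$, Assumption~\ref{ass} holds.

\begin{proposition}\label{prop:slow}
Let $0\le t\le k$, and suppose that $\alpha_j\le1/2$ for $t\le j<k$. On $\mathcal{M}_{\mathrm{slow}}(\tau)$,
\[
\E\norm{e_k}\ge\frac34\exp\Bigl(-\frac{4dt}{\tau}-\frac{4d}{H}\sum_{j=t}^{k-1}\alpha_j\Bigr).
\]
\end{proposition}
\begin{proof}
We use $1-y\ge e^{-2y}$ for $0\le y\le1/2$. The event $G:=\{s_0=\dots=s_t=0\}$ has probability $(1-d)(1-\rho d)^t\ge\frac34e^{-4dt/\tau}$. On $G$, we have $Q_t=Q_0$, and the iterates remain nonnegative up to time $k$. A transition $1\to1$ multiplies $Q_j(1)$ by $1-\alpha_j/H$, and after a transition $1\to0$ we have $Q_{j+1}(1)\ge(1-\alpha_j)Q_j(1)$. Hence, on $G$,
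\[
Q_k(1)\ge\exp\Bigl(-2\sum_{j=t}^{k-1}\alpha_j\one\{s_j=1\}\Bigl(\frac1H+\one\{s_{j+1}=0\}\Bigr)\Bigr).
\]
For $j\ge t$, we have $\Pp(s_j=1|G)=d(1-(1-\rho)^{j-t})\le d$. Also, $P(0|1)\le\rho\le1/H$. Jensen's inequality, applied conditionally on $G$, gives the result.
\end{proof}

\begin{remark}\label{rem:burn}
The case $t=k$ shows that a polynomially small error requires $k\gtrsim(\tau/d)\log k$, whatever the schedule. For $\tau\ge H^2/d^2$, the burn-in in items~2) and~3) of Theorem~\ref{thm:three} is therefore optimal up to a factor $\mathcal{O}(\Lambda)$.
\end{remark}

\subsection{An instance with tied actions}
Let $\mathcal{M}_{\mathrm{tie}}$ have $\mathcal{S}=\mathcal{A}=\{-1,1\}$ and $r(s,a,s')=s$. Under either action, the state changes sign with probability $1/(2H)$. The behavior policy and $s_0$ are uniform, and $Q_0=0$. Then $\mu\equiv1/4$, and the distance to stationarity at time $t\ge1$ is $\gamma^t/2$. Thus Assumption~\ref{ass} holds for every $\tau\ge H$.

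Since $\E[s_{j+1}|s_j]=\gamma s_j$, we find
\[
Q^*(s,a)=\frac{s}{1-\gamma^2},\qquad\zeta_j=\frac{\gamma(s_{j+1}-\gamma s_j)}{1-\gamma^2}.
\]
In particular,
\begin{equation}\label{eq:zeta}
|\zeta_j|\ge\tfrac13\ \text{ always},\qquad|\zeta_j|=\gamma H\ge\tfrac H2\ \text{ if }s_{j+1}\ne s_j.
\end{equation}

\begin{lemma}\label{lem:small}
On $\mathcal{M}_{\mathrm{tie}}$, if $\E\norm{e_j}$ and $\E\norm{e_{j+1}}$ are at most $f\le1/12$, then $\alpha_j\le12f$.
\end{lemma}
\begin{proof}
By~\eqref{eq:q} and~\eqref{eq:zeta}, $\alpha_j(\frac13-2\norm{e_j})\le\norm{e_{j+1}-e_j}$. Taking expectations gives $\alpha_j/6\le2f$.
\end{proof}

\begin{proposition}\label{prop:tie}
Let $u<u'$ be nonnegative integers. On $\mathcal{M}_{\mathrm{tie}}$, put
\[
S:=\sum_{j=u}^{u'-1}\alpha_j,\qquad f:=\max_{u\le j\le u'}\E\norm{e_j}.
\]
If $S\ge8H$ and $f\le1/(1536H)$, then $f\ge cH^{3/2}\sqrt{S/(u'-u)}$.
\end{proposition}
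\begin{proof}
Write $e_j(s,a)=\bar e_j(s)+a\Delta_j(s)$. The two actions are tied, so
\[
v_j(s):=\max_aQ_j(s,a)-V^*(s)=\bar e_j(s)+|\Delta_j(s)|.
\]
With $Y_j:=\zeta_j+\gamma v_j(s_{j+1})-\bar e_j(s_j)$, the update~\eqref{eq:q} becomes
\begin{align}
\bar e_{j+1}(s_j)&=\bar e_j(s_j)+\tfrac{\alpha_j}2\bigl(Y_j-a_j\Delta_j(s_j)\bigr),\label{eq:mean}\\
\Delta_{j+1}(s_j)&=\bigl(1-\tfrac{\alpha_j}2\bigr)\Delta_j(s_j)+\tfrac{\alpha_j}2a_jY_j.\label{eq:diff}
\end{align}
We bound $\Gamma:=\sum_{j=u}^{u'-1}\alpha_j\E|\Delta_j(s_j)|$ from both sides.

\emph{Step 1: upper bound on $\Gamma$.} The state changes with probability $1/(2H)$, so $|\E[\gamma v_j(s_{j+1})-v_j(s_j)]|\le2f/H$. Hence $\E Y_j\ge\E|\Delta_j(s_j)|-2f/H$. The action $a_j$ is a fair sign independent of $\F_j$. By~\eqref{eq:mean}, the expectation of $\bar e_j(1)+\bar e_j(-1)$ therefore increases by $\frac{\alpha_j}2\E Y_j$ at step $j$. Its total increase over the window is at most $4f$, so
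\begin{equation}\label{eq:Gamma}
\Gamma\le8f+\frac{2fS}H\le\frac{3fS}{H}.
\end{equation}

\emph{Step 2: a martingale representation.} By Lemma~\ref{lem:small}, $\alpha_j\le1/(128H)$ on $[u,u')$. Split this interval into consecutive blocks $\mathcal{I}_1,\dots,\mathcal{I}_M$, each with total step-size in $[1,2)$, and a remainder with total step-size below one. Since $S\ge16$, we have $M-1\ge(S-3)/2\ge S/4$.

Fix a block $\mathcal{I}$ other than $\mathcal{I}_M$, let $m$ be its length, and let $j$ belong to the following block. We will prove
\begin{equation}\label{eq:gap}
\E|\Delta_j(s_j)|\ge c\sqrt{H/m}.
\end{equation}
Since $\Delta_0=0$, equation~\eqref{eq:diff} gives $\Delta_j(s_j)=\sum_{i<j}w_ia_iY_i$, where
\[
w_i:=\frac{\alpha_i}2\one\{s_i=s_j\}\prod_{l=i+1}^{j-1}\Bigl(1-\frac{\alpha_l}2\one\{s_l=s_j\}\Bigr).
\]
Condition on the entire state path. Transitions ignore the actions, so the $a_i$ remain independent fair signs. The $w_i$ are now constants, and $Y_i$ depends only on $a_0,\dots,a_{i-1}$. The sum is therefore a martingale. Applying item~2) of Lemma~\ref{lem:mart} and averaging over the path, we get
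\begin{equation}\label{eq:weak}
\E|\Delta_j(s_j)|\ge\frac y3\,\Pp\Bigl(\sum_{i\in\mathcal{I}}w_i^2Y_i^2\ge y^2\Bigr)\qquad\text{for all }y>0.
\end{equation}
Two consecutive blocks carry total step-size below four. Hence $w_i\ge e^{-4}\alpha_i/2$ for every $i\in\mathcal{I}$ with $s_i=s_j$.

\emph{Step 3: proof of~\eqref{eq:gap}.} To handle irregular schedules, we truncate the step-sizes. Put
\[
b:=(256Hm)^{-1/2},\qquad\hat\alpha_i:=\min\{\alpha_i,b\},\qquad A:=\sum_{i\in\mathcal{I}}\hat\alpha_i^2.
\]
We claim that $A\ge1/(4m)=64Hb^2$. If the steps with $\alpha_i\le b$ sum to at least $1/2$, this is the Cauchy--Schwarz inequality. Otherwise, the steps larger than $b$ sum to more than $1/2$, so there are at least $64H$ of them.

For $s=\pm1$, define
\[
Z(s):=\sum_{i\in\mathcal{I}}\hat\alpha_i^2\one\{s_i=s,\,s_{i+1}=-s\},\qquad Z':=\sum_{i\in\mathcal{I}}\hat\alpha_i^2\one\{s_{i+1}\ne s_i,\ \norm{e_i}>H/8\}.
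\]
The mean of $Z(s)$ is $\nu:=A/(4H)\ge16b^2$. Its indicators have nonpositive pairwise covariances, because $\Pp(s_l=s|s_{i+1}=-s)=(1-\gamma^{l-i-1})/2\le1/2$ for $l>i$. Hence its variance is at most $b^2\nu$, and Chebyshev's inequality gives $\Pp(Z(s)<\nu/2)\le1/4$.

The event $\{s_{i+1}\ne s_i\}$ is independent of $e_i$. By Markov's inequality, $\E Z'\le\frac{A}{2H}\cdot\frac{8f}{H}=16\nu f/H$, and so $\Pp(Z'>\nu/4)\le64f/H\le1/4$. Consequently, with probability at least $1/4$, we have $Z(s)-Z'\ge\nu/4$ for both values of $s$, including $s=s_j$.

By~\eqref{eq:zeta}, $|Y_i|\ge H/4$ whenever $s_{i+1}\ne s_i$ and $\norm{e_i}\le H/8$. Thus, with probability at least $1/4$,
\[
\sum_{i\in\mathcal{I}}w_i^2Y_i^2\ge\frac{e^{-8}}4\cdot\frac{H^2}{16}\cdot\frac\nu4\ge\frac{cH}{m}.
\]
Together with~\eqref{eq:weak}, this proves~\eqref{eq:gap}.

\emph{Step 4: conclusion.} Multiply~\eqref{eq:gap} by $\alpha_j$ and sum over $j\in\mathcal{I}_2\cup\dots\cup\mathcal{I}_M$. This yields
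\[
\Gamma\ge c\sqrt H\sum_{l=1}^{M-1}|\mathcal{I}_l|^{-1/2}\ge\frac{c\sqrt H\,(M-1)^{3/2}}{\sqrt{u'-u}}\ge\frac{c\sqrt H\,S^{3/2}}{\sqrt{u'-u}},
\]
where the second inequality uses the convexity of $y\mapsto y^{-1/2}$. Comparison with~\eqref{eq:Gamma} finishes the proof.
\end{proof}

\subsection{Trade-off between burn-in and convergence rate}

\begin{definition}[Burn-in profile]\label{def:profile}
A positive sequence $(R_k)$ is a burn-in profile if, for all sufficiently large $k$, we have $2\le R_k\le\sqrt k$, and both $R_k$ and $\lambda_k:=\log k/\log R_k$ are nondecreasing. For such $k$, we set
\[
\tau_k:=\Bigl\lfloor\frac{dk}{R_k\log k}\Bigr\rfloor.
\]
\end{definition}

Thus $\tau_k\to\infty$, and $\err_k(\al,\tau_k)$ is the worst error at time $k$ among the instances whose burn-in has ended, in the sense that $k\ge R_k(\tmix/d)\log k$.

\begin{theorem}\label{thm:lower}
For each $\eta\in(0,1/2]$, there is a constant $c_\eta>0$, depending only on $\eta$, with the following property. Let $(R_k)$ be a burn-in profile and $\al$ a schedule. Suppose that $\E\norm{e_k}\le k^{-\eta}$ on $\mathcal{M}_{\mathrm{slow}}(\tau_k)$ for all large $k$. Then, on the fixed instance $\mathcal{M}_{\mathrm{tie}}$,
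\[
\limsup_{k\to\infty}\sqrt{\frac{k}{\lambda_k}}\ \E\norm{e_k}\ge\frac{c_\eta H^2}{\sqrt d}.
\]
\end{theorem}
\begin{proof}
We may assume that the limit superior is finite. Then the error on $\mathcal{M}_{\mathrm{tie}}$ tends to zero, and $\alpha_k\to0$ by Lemma~\ref{lem:small}.

Let $k$ be large, and put $t:=\lfloor\eta k/(16R_k)\rfloor$, which tends to infinity with $k$. Since $\tau_k\ge dk/(2R_k\log k)$, we have $4dt/\tau_k\le(\eta/2)\log k$. Proposition~\ref{prop:slow} and the hypothesis then give
\[
\sum_{j=t}^{k-1}\alpha_j\ge\frac H{4d}\Bigl(\frac\eta2\log k-\log\frac43\Bigr)\ge\frac{\eta H\log k}{10d}.
\]
Let $b:=\lceil e^{20/\eta}\rceil\ge32/\eta$, and cut $[t,k)$ at the points $bt,b^2t,\dots$. Since $k/t\le32R_k/\eta$, there are at most $2+(\eta/20)\log R_k$ pieces. One piece $[u,u')$, with $u'\le bu$, therefore has total step-size
\[
S\ge\frac Hd\cdot\frac{\eta\log k}{20+(\eta/2)\log R_k}.
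\]
From $R_k\le\sqrt k$, we get $S\ge2H/d\ge8H$ for large $k$. From $R_k\ge2$, we get $S\ge\eta H\lambda_k/(30d)$. The condition on $f$ in Proposition~\ref{prop:tie} also holds for large $k$, because $u\ge t\to\infty$. Hence some $j\in[u,u']$ satisfies, on $\mathcal{M}_{\mathrm{tie}}$,
\[
\E\norm{e_j}\ge cH^{3/2}\sqrt{\frac{S}{bj}}\ge c\sqrt{\frac\eta b}\,H^2\sqrt{\frac{\lambda_j}{dj}},
\]
where the last inequality uses $\lambda_j\le\lambda_k$. These indices $j$ tend to infinity with $k$, which proves the theorem.
\end{proof}

\begin{corollary}\label{cor:notboth}
Let $0\le q<1/2$ and $R>0$, and let $f(k)=o(\sqrt{\log k/k})$. No single schedule $\al$ satisfies
\[
\err_k(\al,\tau)\le\tau^qf(k)\qquad\text{for all }\tau\ge1\text{ and }k\ge3\text{ with }k\ge R\tau\log k.
\]
\end{corollary}
\begin{proof}
Suppose that $\al$ does, and take $R_k\equiv\max\{2,R\}$. Then $k\ge R\tau_k\log k$ and $\tau_k\le k$. So the hypothesis of Theorem~\ref{thm:lower} holds with $\eta=(1/2-q)/2$. On the other hand, taking $\tau=\lceil H\rceil$ shows that the error on $\mathcal{M}_{\mathrm{tie}}$ is $o(\sqrt{\log k/k})$. Since $\lambda_k$ is a constant multiple of $\log k$, this contradicts Theorem~\ref{thm:lower}.
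\end{proof}

By Theorem~\ref{thm:three}, the corollary fails for large $R$ if we allow $q=1/2$, or $f(k)=\mathcal{O}(\sqrt{\log k/k})$, or a schedule that depends on $\tau$. The next theorem covers longer burn-ins as well.

\begin{theorem}\label{thm:tradeoff}
Let $(R_k)$ be a burn-in profile with $R_k\ge(2C_0\Lambda/c_1)^2$ for all large $k$. Then
\[
\frac{cH^2}{\sqrt d}\ \le\ \inf_{\al}\ \limsup_{k\to\infty}\ \sqrt{\frac{k\log R_k}{\log k}}\ \err_k(\al,\tau_k)\ \le\ \frac{CH^2\sqrt\Lambda}{\sqrt d},
\]
where the infimum is over all schedules. The upper bound is attained by a schedule with $\alpha_k=\theta\lambda_k/k$ for all large $k$.
\end{theorem}
\begin{proof}
If the limit superior is finite, then $\err_k(\al,\tau_k)\le k^{-1/4}$ for large $k$. Both $\mathcal{M}_{\mathrm{slow}}(\tau_k)$ and $\mathcal{M}_{\mathrm{tie}}$ satisfy Assumption~\ref{ass} with $\tau=\tau_k$ for large $k$. The lower bound therefore follows from Theorem~\ref{thm:lower} with $\eta=1/4$.

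For the upper bound, let $\alpha_j=\theta\lambda_j/j$ for large $j$, and $\alpha_j=1$ before. For large $j$, Definition~\ref{def:profile} gives $\lambda_j\ge2$ and
\[
1\le\frac{\lambda_{j+1}}{\lambda_j}\le\frac{\log(j+1)}{\log j}\le\frac{j+1}j.
\]
Hence the increments of $1/\alpha_j$ lie in $[0,1/\theta]$. Let $k$ be large, and take $\tau=\tau_k$ and $t=\lceil k/\sqrt{R_k}\rceil\ge k^{3/4}$. Since $\tau_k\to\infty$, we have $h\le2\tau_k/d\le2k/(R_k\log k)$, and thus
\[
\alpha_t\le\frac{\theta\sqrt{R_k}\log k}{k}\le\frac{2\theta}{\sqrt{R_k}\,h}\le\frac{c_1H}{d\Lambda h}.
\]
So~\eqref{eq:cond} holds. Moreover, $\lambda_t\ge\frac34\lambda_k$ and $\log(k/t)\ge\frac14\log R_k$, which give
\[
\sum_{j=t}^{k-1}\alpha_j\ge\theta\lambda_t\log\frac kt\ge\frac{3\theta}{16}\log k.
\]
Therefore~\eqref{eq:transient} is at most $3H/k$, and Theorem~\ref{thm:upper} yields $\err_k(\al,\tau_k)\le CH^2\sqrt{\Lambda\lambda_k/(dk)}$.
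\end{proof}

For example, with $H$ and $d$ fixed, a large constant $R_k$ gives the optimal rate $\sqrt{\log k/k}$. The choice $R_k=\log k$ gives $\sqrt{\log k/(k\log\log k)}$. Among these profiles, the rate $1/\sqrt k$ is possible exactly when $R_k$ grows at least as a power of $k$.

\subsection{Comparative analysis}

The analyses in~\cite{qu,chen} use step-sizes $\theta'/(k+\xi)$ and let the mixing time enter through the offset $\xi$. This use of the mixing time cannot produce item~3) of Theorem~\ref{thm:three}. Indeed, for any $\xi>0$ and $\tau\ge\max\{2H,2\theta'\}$, Proposition~\ref{prop:slow} with $t=\lceil\tau/d\rceil+1$ gives
\[
\err_k(\al,\tau)\ge\frac34e^{-8}\Bigl(\frac{\tau}{dk}\Bigr)^{4\theta'd/H}\qquad\text{for }k\ge t.
\]
For fixed $\theta'$ and $k$ of order $\tau\log\tau$, the right side is only polylogarithmically small. The initial constant phase in item~3) is what removes this term.

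With constant step-sizes tuned to the number of iterations or to the accuracy, the high-probability sample complexity is $\tilde{\mathcal{O}}(H^4/(d\epsilon^2)+H\tmix/d)$ in~\cite{li24}, and $\tilde{\mathcal{O}}(H^4/(d\epsilon^2)+\tmix/d)$ in~\cite{pengQ}. Our bound~\eqref{eq:sc} is in expectation. It matches the first bound, and it matches the second up to the additive term $H^2/d^3$, with one diminishing schedule for all accuracies and mixing times. In~\cite{pengQ}, the iterates start below a fixed upper envelope, so only a fixed-policy system has to contract. A diminishing step-size requires the upper error to contract too, which is the role of Proposition~\ref{prop:contract}.

Finally, our lower bound concerns the final iterate of one infinite deterministic schedule. It does not apply to step-sizes computed from the data, such as those in~\cite{li22,pengQ}, or to averaged or stored iterates. Nor does it apply when the number of iterations $k$ is known in advance, since item~3) of Theorem~\ref{thm:three} can then be tuned to $\tau_k$.

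\section{Conclusion}\label{sec:conclusion}

For the expected final-iterate error of asynchronous Q-learning with a deterministic schedule, not knowing the mixing time has a logarithmic price. With $\gamma\ge1/2$ and $d\le1/4$ fixed and a burn-in of order $\tmix\log k$, the best bound free of $\tmix$ has order $\sqrt{\log k/k}$ if the schedule ignores $\tmix$, while $1/\sqrt k$ is attainable if it does not. Theorem~\ref{thm:tradeoff} shows how the price falls as the burn-in grows. It remains open whether the factor $\sqrt\Lambda$ can be reduced, and whether the term $H^2/d^3$ in the burn-in can be removed.

\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:visits}}\label{app:visits}
Let $\mathsf{K}$ be the transition matrix of $(x_k)$. For any finite irreducible aperiodic chain, the mean time to reach $x$ from $x'\ne x$ equals
\[
\frac1{\mu(x)}\sum_{j\ge0}\bigl(\mathsf{K}^j(x,x)-\mathsf{K}^j(x',x)\bigr),
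\]
and the mean return time to $x$ is $1/\mu(x)$~\cite[Chapter~2]{aldousfill}. The largest total variation distance between two rows of $\mathsf{K}^j$ is submultiplicative in $j$~\cite[Chapter~4]{levin}, so it is at most $2^{-\lfloor j/\tau\rfloor}$. All these mean times are therefore at most $h_0:=2\tau/d$.

Let $m:=\lceil\mu(x)h_0\rceil$. From any starting pair, the mean time until the $m$-th subsequent visit to $x$ is at most $h_0+(m-1)/\mu(x)\le2h_0$. By Markov's inequality, a block of $\lceil4h_0\rceil\le5h_0$ steps contains at least $\mu(x)h_0$ visits with probability at least $1/2$, conditionally on the past.

An interval of length $T\ge20h_0$ contains $L\ge T/(8h_0)$ disjoint blocks. By the Azuma--Hoeffding inequality, at least $L/4$ of them have this property with probability at least $1-e^{-L/8}\ge1-e^{-dT/(128\tau)}$. They contain at least $\mu(x)h_0L/4\ge\mu(x)T/32$ visits. \qed

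\subsection{Proof of Lemma~\ref{lem:filter}}\label{app:filter}
Let $U_j:=\sum_{l<j}\alpha_lI_l$, which is $\F_j$-measurable. For each integer $i$ with $0\le i\le2\alpha T$, define
\[
M_t^{(i)}:=\sum_{j<t}\one\{i\le U_j<i+1\}\,\alpha_jI_jX_j.
\]
This is a martingale with increments bounded by $2\alpha b$. The numbers $\alpha_jI_j$ that appear in it sum to at most two, so its conditional variances sum to at most $4\alpha v$. By item~1) of Lemma~\ref{lem:mart} and a union bound, with probability at least $1-2(1+2\alpha T)e^{-u}$,
\[
\max_{i}\max_{t\le T}|M_t^{(i)}|\le W:=2\sqrt{2\alpha vu}+2\alpha bu.
\]
Fix $t\le T$. The weights $\phi_{j,t}$ are nondecreasing in $j$. If $j<t$ and $i\le U_j<i+1$, then $U_{j+1}\le i+2$, so $\phi_{j,t}\le\min\{1,e^{-(U_t-i-2)}\}$. The indices belonging to each $i$ form an interval. Applying~\eqref{eq:abel} on each of these intervals gives
\[
\Bigl|\sum_{j<t}\omega_{j,t}X_j\Bigr|\le2W\sum_{0\le i\le U_t}\min\{1,e^{-(U_t-i-2)}\}\le2W\Bigl(2+\frac1{1-e^{-1}}\Bigr)\le8W,
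\]
which is the stated bound. \qed

\end{document}
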